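\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wl}{\underline{W}}
\newcommand{\Wh}{\overline{W}}

\begin{document}
\title{Short menus for robust sequential screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A seller of $K$ services contracts with a buyer who privately knows the distribution of his future demand. Values are bounded and linear in the allocation, and costs are convex. The seller maximizes worst-case profit, or minimizes worst-case regret, over a closed convex set of priors that is preserved when buyer types are pooled. We show that restricting her to $n$ contracts lowers her optimal guarantee by at most $1/n$ times the largest expected gains from trade, for every $K$. The order $1/n$ cannot be improved. We then study regret in the cloud computing model of Bergemann and Deb, where only mean total demand is known. For square-root utility we find an optimal mechanism in closed form. It asks the buyer for one number, the dispersion of his demand, and its regret is $e^{-2\pi/(3\sqrt3)}\approx0.298$ times that of their committed spend contract. For every power utility, a menu of two-part tariffs is asymptotically optimal as mean demand becomes small relative to peak demand.

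\medskip\noindent\textsc{Keywords:} Sequential Screening, Robust Mechanism Design, Minimax Regret, Menu Size, Cloud Computing.

\medskip\noindent\textsc{JEL Classification:} D42, D81, D82.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Results}

A customer who signs a cloud computing agreement knows much more about his future demand than the provider does. He knows which services he may need, how likely a spike is, and which needs tend to arrive together. His private information is a joint distribution over many services. Providers make no attempt to elicit such an object. They offer a few tiers and let the customer choose. How much does this cost them?

\citet{BD} give one answer. If the seller knows only the buyer's mean total demand and maximizes worst-case profit, a single committed spend contract is optimal. But in their worst case the buyer's demand is known and constant, so there is nobody to screen. Their contract earns the same profit from every buyer and leaves him the whole value of adjusting usage to demand. Screening returns once the seller cares about this forgone profit, or has data showing that demand does vary. She then faces a multidimensional sequential screening problem with an infinite-dimensional type space.

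\medskip

We study this problem in a two-period model with linear values and convex costs. The seller evaluates a mechanism by worst-case profit or worst-case regret over a set of priors. The set must be closed and convex, and it must be closed under pooling: if she considers a prior possible, she also considers possible the priors in which the buyer is less informed. Known moments of demand, a known population distribution of demand, and combinations of the two all qualify.

Our central result (Theorem \ref{thm:main}) is that limiting the seller to $n$ contracts lowers her optimal guarantee by at most $\Wh/n$, where $\Wh$ is the largest expected gains from trade. The number of services, the cost function and the set of priors enter only through $\Wh$. The optimal guarantee is also determined, up to the same error, by screening problems with $n$ ordered types in which only adjacent downward incentive constraints are imposed. The result holds for static multidimensional screening as well. The order $1/n$ is best possible, already for regret in the model of Bergemann and Deb (Theorem \ref{thm:sharp}).

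\medskip

We then ask what the seller should offer in that model. For square-root utility, which is the quadratic-cost case of nonlinear pricing, we solve her problem exactly for every number of services and every mean (Theorem \ref{thm:exact}). All contracts on the optimal menu are centered on the quantity that Bergemann and Deb identify, and a higher fee buys a smaller surcharge on departures from it. The menu removes about 70 percent of the regret of their contract. Except at one value of the mean, no finite menu does as well.

Finally, we evaluate menus of committed spend contracts (Theorem \ref{thm:cs}). For every power utility, their regret is asymptotically optimal as mean demand becomes small relative to peak demand, and no prepaid allowance is needed. With square-root utility and many services, they can be nearly useless for reducing regret when mean demand is close to the peak.

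\subsection{Related Literature}

The paper draws on work on sequential screening, on robust mechanism design and on menu size.

\medskip

\citet{CL} study sequential screening with a known prior over an ordered family of distributions. \citet{BW} apply that approach to cloud services and show that a menu of two-part tariffs is optimal when shocks are multiplicative. Besides \citet{BD}, the closest robust model is that of \citet{Sa}, whose seller of one indivisible good knows the population distribution of values and the buyer's expected value. He shows that one refund contract is optimal under conditions on cost and skewness, and that menus can do better when the conditions fail. Theorem \ref{thm:main} covers both models, with no such conditions.

\medskip

In static multidimensional screening, \citet{Ca}, \citet{DR} and \citet{CZ} find simple robustly optimal mechanisms for particular kinds of knowledge. Our bound is approximate but needs no symmetry or separability. It applies, for example, to the problem of Deb and Roesler with an arbitrary bounded prior. It does not apply to Carroll's problem, because pooling changes the marginals of the buyer's values.

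In method we are closest to \citet{BrDa,BrDb}. They bound informationally robust guarantees by two programs, one with ordered actions and one with ordered signals. They prove that the bounds meet in the limit for optimal auctions, and that ordered actions are without loss in general. Our ladders and chains are single-buyer versions of their objects, and the idea that one-dimensional mechanisms suffice is theirs. We add a bound of the optimal order for every menu size, in a model with a second round of private information, production costs and restrictions on the buyer's beliefs. The step that gives the rate is a rebate of part of the seller's margin, at a rate that rises along the menu. Proportional discounts are a known way to stabilize a buyer's choice; see \citet{BBHM} and \citet{MP}.

\medskip

With a known prior, short menus can perform very poorly \citep{HN}, and optimal menus are generically infinite \citep{LNP}. Robust pricing of a single good with finite menus is studied by \citet{Wa} and \citet{EKL}. Our closed forms use the regret-equalizing argument of \citet{BS}. The profit share of one quarter that appears below is the static guarantee for quadratic costs in \citet{BHM}.

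\section{Model}\label{sec:model}

A seller offers $K\geq1$ services to one buyer. The buyer's demand is $\theta\in\Theta:=[0,1]^K$, and his payoff from an allocation $x\in\R^K$ and a payment $t$ is $\theta\cdot x-t$. The seller's cost $C:\R^K\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, with $C(0)=0$ and $C(x)/|x|\to\infty$ as $|x|\to\infty$. Infeasible allocations have infinite cost. The gains from trade
\[
s(\theta):=\max_x\{\theta\cdot x-C(x)\}
\]
are nonnegative and continuous.

The buyer's \emph{type} is the distribution $F$ of $\theta$. It lies in a nonempty closed convex set $\mF\subseteq\Delta(\Theta)$; all spaces of measures carry the weak topology. Let
\[
W(F):=\E_F[s],\qquad \Wl:=\min_{\mF}W,\qquad \Wh:=\max_{\mF}W,\qquad \Omega:=\Wh-\Wl .
\]
A seller who knew $F$ would earn $W(F)$ by selling at cost in return for a fee of $W(F)$.

\medskip

Events unfold as follows.
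\begin{enumerate}
\item The seller posts a menu of contracts.
\item The buyer, knowing $F$, signs one of them or walks away.
\item The buyer privately observes $\theta\sim F$ and makes his choice under the contract.
\end{enumerate}

A \emph{contract} is a Borel map $\theta\mapsto(x(\theta),t(\theta))$ with $C(x(\theta))<\infty$ and
\[
v(\theta):=\theta\cdot x(\theta)-t(\theta)\geq\theta\cdot x(\theta')-t(\theta')\quad\text{for all }\theta,\theta'\in\Theta .
\]
Its profit is $\pi(\theta):=t(\theta)-C(x(\theta))$, and we often refer to a contract by the pair $(v,\pi)$. Note that $v+\pi\leq s$. The function $v$ is a finite-valued supremum of affine functions on a polytope, so it is continuous \citep[Theorem 10.2]{Ro}. Hence $\pi$ is bounded above and its expectations are defined. Walking away is the \emph{null contract}, $x=0$ and $t=0$.

A \emph{mechanism} assigns a contract $(v_F,\pi_F)$ to each type, with allocation and payment Borel in $(F,\theta)$, such that
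\[
\E_F[v_F]\geq\max\{0,\E_F[v_{F'}]\}\quad\text{for all }F,F'\in\mF .
\]
Its \emph{size} is the number of distinct non-null contracts it uses. Its profit from type $F$ is $\Pi(F):=\E_F[\pi_F]$.

\medskip

The seller's knowledge is a nonempty closed convex set of priors $\mP\subseteq\Delta(\mF)$. We assume that $\mP$ is \emph{closed under pooling}: whenever $\mu\in\mP$ is a finite mixture $\sum_jp_j\mu_j$ of priors on $\mF$, the prior that puts probability $p_j$ on the average type $\int F\,d\mu_j(F)$ also lies in $\mP$. Examples are the set of all priors, the priors whose population distribution $\int F\,d\mu(F)$ is known or lies in a closed convex set, and the priors that obey an upper bound on $\int\varphi\,d\mu$ for a continuous convex $\varphi$. Nonempty intersections of such sets qualify too.

For $\beta\in[0,1]$, the \emph{guarantee} of a mechanism is
\begin{equation}\label{eq:guarantee}
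\inf_{\mu\in\mP}\int\big[\Pi(F)-\beta W(F)\big]\,d\mu(F).
\end{equation}
Let $V$ be its supremum over all mechanisms, and $V_n$ its supremum over mechanisms of size at most $n$. For $\beta=0$ the guarantee is worst-case profit. For $\beta=1$ it is the negative of worst-case \emph{regret}. In general, it is nonnegative exactly when the mechanism earns a share $\beta$ of the gains from trade under every prior in $\mP$.

\medskip

We call the model of \citet{BD} the \emph{cloud model}. A quantity $q_i\geq0$ of service $i$ is worth $\theta_iu(q_i)$ and costs $cq_i$, with $c>0$. The function $u$ is continuous, strictly increasing and strictly concave, its slope tends to zero, and we normalize $u(0)=0$. In our notation $x_i=u(q_i)$ and $C(x)=c\sum_iu^{-1}(x_i)$. The seller knows only the mean total demand $\lambda\in(0,K)$:
\[
\mF=\Big\{F\;\Big|\;\E_F\Big[\sum_i\theta_i\Big]=\lambda\Big\},\qquad\mP=\Delta(\mF).
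\]
The guarantee is then $\inf_F[\Pi(F)-\beta W(F)]$. Write $m:=\lambda/K$ and $\one:=(1,\dots,1)$. Here $s(\theta)=\sum_is_1(\theta_i)$ for a convex $s_1$ with $s_1(0)=0$, so $\Wl=Ks_1(m)$ and $\Wh=\lambda s_1(1)$.

A \emph{committed spend contract} charges $\underline t+p\max\{\sum_iq_i-\underline q,0\}$, where the commitment $\underline t$ and the allowance $\underline q$ are nonnegative and $p>0$. The one that Bergemann and Deb prove optimal for $\beta=0$ earns $\Wl$ from every type. Its regret is therefore $\Omega$.

\medskip

We record two simple facts. Both adapt arguments of Bergemann and Deb.

\begin{lemma}\label{lem:average}
A weighted average of the allocations and payments of finitely many contracts is a contract. Its utility is the average utility, and its profit is at least the average profit.
\end{lemma}

\begin{proof}
The buyer's payoff is linear in $(x,t)$, and $C$ is convex.
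\end{proof}

For the same reason, the seller gains nothing from random allocations.

\begin{lemma}\label{lem:one}
In the cloud model, a one-service mechanism for mean $m$ yields a $K$-service mechanism with at least $K$ times its guarantee. A $K$-service mechanism yields a one-service mechanism with at least $1/K$ times its guarantee. Neither construction increases the size.
\end{lemma}

\begin{proof}
For the first claim, let $\bar F$ be the average of the $K$ marginals of $F$. It has mean $m$. Give $F$ the contract of $\bar F$, applied to each service separately. Utilities from all contracts, profits and gains from trade are then $K$ times those of $\bar F$.

For the second, identify a one-service type with the corresponding distribution on the diagonal of $\Theta$, and let $(x,t)$ be its contract. Give demand $\theta\in[0,1]$ the allocation $\frac1K\sum_ix_i(\theta\one)$ at the price $\frac1Kt(\theta\one)$. Utilities and gains from trade are divided by $K$. By convexity of $u^{-1}$, profit is at least $1/K$ times the original profit.
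\end{proof}

\section{The near-optimality of short menus}\label{sec:main}

Our main result compares the seller's problem with a family of much smaller ones. A \emph{chain} of length $n$ consists of types $F_1,\dots,F_n\in\mF$ and probabilities $p_1,\dots,p_n\geq0$ that form a prior in $\mP$. Its \emph{value} is the supremum of
\[
\sum_{j:\,p_j>0}p_j\,\E_{F_j}[\pi_j-\beta s]
\]
over contracts $(v_1,\pi_1),\dots,(v_n,\pi_n)$ that satisfy
\begin{equation}\label{eq:chain}
\E_{F_j}[v_j]\geq\E_{F_j}[v_{j-1}]\quad\text{for }j=1,\dots,n,\qquad\text{where }v_0:=0.
\end{equation}
In words, the seller knows the prior, only the first type can walk away, and every other type can imitate only his predecessor. Let $V^n$ be the infimum of the values of all chains of length $n$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, for every $\beta\in[0,1]$ and $n\geq1$,
\[
V_n\;\leq\;V\;\leq\;V^n\;\leq\;V_n+\frac{\Wh}{n}.
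\]
If $\mP=\Delta(\mF)$, the term $\Wh/n$ can be replaced by $\beta\Omega/n$. Both statements remain true if all contracts, in mechanisms and in chains, are required to be constant in $\theta$.
\end{theorem}

The seller thus needs very little information about the buyer's distribution. Setting $\beta=0$ and $\mP=\Delta(\mF)$ gives $V_1=V$, the conclusion of Bergemann and Deb that no menu is needed. In all other cases, about $\log_2(1/\varepsilon)$ bits at the time of contracting limit her loss to $\varepsilon\Wh$. The theorem does not bound the complexity of an individual contract. In the cloud model, however, Lemma \ref{lem:one} shows that each contract can be a single one-service tariff applied to every service.

The last sentence of the theorem covers static screening, since a buyer who must choose a fixed allocation cares only about $\E_F[\theta]$. For instance, let $C$ be zero on $[0,1]^K$ and infinite elsewhere. Suppose the seller knows the joint distribution of the values of these $K$ goods but not the buyer's signal about them. Restricting her to $n$ lotteries then costs at most $1/n$ times the highest value of the grand bundle.

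\begin{theorem}\label{thm:sharp}
For every $n$ and $K$ there are $\alpha\in(0,1)$, $c>0$ and $\lambda\in(0,K)$ such that, in the cloud model with $u(q)=q^\alpha$ and $\beta=1$,
\[
V-V_n\geq\frac{\Wh}{2e(n+1)}.
\]
\end{theorem}

Since $\Omega\leq\Wh$, both bounds on $V-V_n$ in the sequential model are sharp up to an absolute constant. The instance in Theorem \ref{thm:sharp} depends on $n$.

\section{Optimal menus for cloud computing}\label{sec:cloud}

We now solve the cloud model for $u(q)=\sqrt q$. In this case
\[
\Wl=\frac{Km^2}{4c},\qquad\Omega=\frac{Km(1-m)}{4c},
\]
and the allowance per service in the contract of Bergemann and Deb is $q^\star=(m/2c)^2$. For a level of flexibility $a\in(0,1]$, define the tariff
\[
T_a(q):=\Wl+c\sum_{i=1}^Kq_i+c\Big(\frac1a-1\Big)\sum_{i=1}^K\big(\sqrt{q_i}-\sqrt{q^\star}\big)^2 .
\]
Let $T_0$ offer only the bundle $q^\star\one$, at the price $\Wl+cKq^\star$.

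\begin{theorem}\label{thm:exact}
Consider the cloud model with $u(q)=\sqrt q$ and any $K$, $c$ and $\lambda$.
\begin{enumerate}
\item[(i)] If $\beta\leq1/4$, then $V=(1-\beta)\Wl$ and the single tariff $T_{1/2}$ is optimal.
\item[(ii)] If $\beta>1/4$, let
\[
J(a):=\int_0^a\frac{db}{\beta-b+b^2},\qquad R:=\beta\,\Omega\,e^{-J(1)} .
\]
Then $V=(1-\beta)\Wl-R$, and it is optimal to offer each tariff $T_a$, $a\in[0,1]$, for an additional fee $R(e^{J(a)}-1)$. In particular, the minimax regret is $e^{-2\pi/(3\sqrt3)}\,\Omega$.
\item[(iii)] A mechanism of finite size attains the minimax regret if and only if $\lambda=K/2$.
\end{enumerate}
\end{theorem}

The buyer's choice from this menu depends only on the dispersion $\E_F|\theta-m\one|^2$, and buyers with more dispersed demand pay for more flexibility. Under $T_a$ with $0<a<1$, the marginal price of a service is zero at $(1-a)^2q^\star$, equals $c$ at $q^\star$, and rises toward $c/a$. Nobody chooses less than $(1-a)^2q^\star$, so this quantity can be provided as a prepaid allowance. The tariff is thus a commitment for each service with graduated charges for additional use.

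Theorem \ref{thm:exact} answers two further questions. A seller who insists on the profit floor $\Wl$ can still collect a quarter of the remaining surplus $W(F)-\Wl$ from every type, and no larger share. And the best share of the gains from trade that she can guarantee is the unique $\beta\in(1/4,1)$ with $(1-\beta)m=\beta(1-m)e^{-J(1)}$. The contract of Bergemann and Deb guarantees the share $m$.

\medskip

Committed spend contracts differ from $T_a$ in that they price only total usage. Let $R^\star$ be the minimax regret, and let $R^{cs}$ be the infimum of regret over mechanisms whose non-null contracts are committed spend contracts. For $\alpha\in(0,1)$ define
\begin{equation}\label{eq:psi}
\eta:=\frac1{1-\alpha},\quad\sigma(a):=a^{1/(\eta-1)},\quad\psi(a):=(\eta-1)a(1-\sigma(a)),\quad\rho:=\exp\Big(-\int_0^1\frac{da}{1-\psi(a)}\Big).
\end{equation}
On $[0,1]$ we have $0\leq\psi\leq\alpha^\eta<1$, so $0<\rho\leq1/e$.

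\begin{theorem}\label{thm:cs}
Consider the cloud model with $u(q)=q^\alpha$.
\begin{enumerate}
\item[(i)] We have
\[
(\rho-\eta m-m^{\eta-1})\Wh\leq R^\star\leq R^{cs}\leq\rho\Wh .
\]
The last bound is achieved by a menu with zero allowances in which the unit price falls as the commitment rises. Hence, for fixed $\alpha$, $R^{cs}/R^\star\to1$ as $m\to0$, uniformly in $K$.
\item[(ii)] If $\alpha=1/2$ and $\lambda$ is an integer, then
\[
R^{cs}\geq\frac{2(\sqrt m-\sqrt{1-m})}{1+\sqrt m}\,\Omega .
\]
\end{enumerate}
\end{theorem}

When the buyer's peak demand can far exceed his mean demand, discounts in return for commitments are therefore nearly all the seller needs. With $\lambda=K-1$ and $K$ large, on the other hand, the bound in (ii) approaches $\Omega$, while the minimax regret remains about $0.298\,\Omega$. Pricing only total usage gives away the option to move usage between services.

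\section{The Proof of Theorem \ref{thm:main}}

The proof has three steps. We first use rebates to turn the contracts for any one chain into an object that we call a ladder. A minimax argument then produces one ladder that works for all chains. Finally, we add fees that turn this ladder into a menu.

\begin{lemma}\label{lem:rebate}
For every contract $(v,\pi)$ and $d\in(0,1]$ there is a contract $(\hat v,\hat\pi)$ with
\[
\hat v\geq v+d\pi\qquad\text{and}\qquad\hat\pi\geq\Big(\frac1d-1\Big)(\hat v-v).
\]
If the first contract is constant, the second can be taken constant.
\end{lemma}

\begin{proof}
Let $T(x):=\max_{\theta\in\Theta}\{\theta\cdot x-v(\theta)\}$. This tariff is convex and Lipschitz, and incentive compatibility gives $T(x(\theta))=t(\theta)$. Rebating a fraction $d$ of the margin gives the tariff $\hat T:=(1-d)T+dC$, which is convex, lower semicontinuous and superlinear. The maximizers of $\theta\cdot x-\hat T(x)$ form the subdifferential of a finite convex function of $\theta$, so they admit a Borel selection $\hat x(\theta)$. Let $(\hat v,\hat\pi)$ be the resulting contract.

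The buyer can still choose $x(\theta)$, so $\hat v\geq v+d\pi$. Let $M:=T(\hat x)-C(\hat x)$. Then $\hat\pi=(1-d)M$ and
\[
\hat v=\theta\cdot\hat x-T(\hat x)+dM\leq v+dM,
\]
which gives the second inequality. For a constant contract $(x,t)$, use instead the constant contract $(x,(1-d)t+dC(x))$, for which both inequalities are equalities.
\end{proof}

Fix $n$ and write $k_j:=n+1-j$. A \emph{ladder} consists of contracts $(v_j,\pi_j)$ and continuous functions $h_j:\Theta\to\R$, for $j=1,\dots,n$, such that, everywhere on $\Theta$,
\begin{equation}\label{eq:ladder}
h_j\leq\pi_{j-1}+k_j(v_j-v_{j-1})\quad\text{for }j=1,\dots,n,\qquad\text{and}\qquad\pi_n\geq0 .
\end{equation}
Here $v_0=\pi_0=0$. In words, if a contract earns less than the target set for it, the next contract is more attractive to the buyer. The \emph{score} of a ladder at $F$ is
\[
g(F):=\min_j\E_F[h_j].
\]
Since $\sum_jk_j(v_j-v_{j-1})=\sum_jv_j$, summing \eqref{eq:ladder} gives $\sum_jh_j\leq\sum_j(\pi_j+v_j)\leq ns$. Therefore
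\begin{equation}\label{eq:score}
g\leq W\leq\Wh .
\end{equation}

\begin{lemma}\label{lem:chain}
Suppose that contracts $(v_j,\pi_j)$ satisfy the constraints \eqref{eq:chain} of a chain. Then there is a ladder with $\E_{F_j}[h_j]\geq\E_{F_j}[\pi_j]$ for every $j$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:rebate} to the $j$th contract with $d=1/k_j$, and let $h_j:=k_j(\hat v_j-v_{j-1})$. We check that the rebated contracts and these functions form a ladder. We have $h_1=k_1\hat v_1$, and $\hat\pi_n\geq0$ because $k_n=1$. For $j\geq2$ we have $k_j=k_{j-1}-1$, so
\[
h_j=k_j(\hat v_{j-1}-v_{j-1})+k_j(\hat v_j-\hat v_{j-1})\leq\hat\pi_{j-1}+k_j(\hat v_j-\hat v_{j-1}).
\]
Finally, $h_j\geq\pi_j+k_j(v_j-v_{j-1})$, and the last term has nonnegative expectation under $F_j$ by \eqref{eq:chain}.
\end{proof}

Note that $V^n$ is finite. Null contracts give $V^n\geq-\beta\Wh$. Pooling any prior in $\mP$ to a single type gives a chain with $p_1=1$, whose value is at most $\Wh$.

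\begin{lemma}\label{lem:minimax}
For every $\varepsilon>0$ there is a ladder whose score satisfies
\[
\int(g-\beta W)\,d\mu\geq V^n-\varepsilon\quad\text{for all }\mu\in\mP .
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of tuples $h=(h_1,\dots,h_n)$ that belong to some ladder, with the supremum norm. It is convex by Lemma \ref{lem:average}. Let $\mathcal N$ be the set of tuples $(\mu_1,\dots,\mu_n)$ of nonnegative measures on $\mF$ whose sum lies in $\mP$. It is convex and compact. The function
\[
\Phi(h;\mu_1,\dots,\mu_n):=\sum_j\int\E_F[h_j-\beta s]\,d\mu_j(F)
\]
is continuous and affine in each of its two arguments. For such a function on two convex sets, one of them compact, the minimax theorem of \citet{Si} gives
\[
\sup_{\mathcal H}\min_{\mathcal N}\Phi=\min_{\mathcal N}\sup_{\mathcal H}\Phi .
\]

Fix an element of $\mathcal N$. Let $p_j$ be the mass of $\mu_j$, and let $F_j$ be the average type under $\mu_j/p_j$, or any type if $p_j=0$. Because $\mP$ is closed under pooling, this is a chain, and $\Phi=\sum_jp_j\E_{F_j}[h_j-\beta s]$. By Lemma \ref{lem:chain}, $\sup_{\mathcal H}\Phi$ is at least the value of this chain, and hence at least $V^n$.

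It follows that some ladder has $\Phi\geq V^n-\varepsilon$ on all of $\mathcal N$. Given $\mu\in\mP$, let $\mu_j$ be its restriction to the types for which $j$ is the smallest index that attains the minimum in $g(F)$. For this tuple $\Phi=\int(g-\beta W)\,d\mu$.
\end{proof}

\begin{lemma}\label{lem:fees}
Let $g$ be the score of a ladder. Let $f:\mF\to\R$ and numbers $\underline b\leq\overline b$ satisfy $f\leq\min\{g,\overline b\}$. Suppose that either $\underline b=0$ or $f\geq\underline b$. Then some mechanism of size at most $n$ has
\[
\Pi(F)\geq f(F)-\frac{\overline b-\underline b}{n}\quad\text{for all }F\in\mF .
\]
\end{lemma}

\begin{proof}
Write $\ell:=(\overline b-\underline b)/n$, and offer the $j$th contract of the ladder with an additional fee
\[
B_j:=\frac{\overline b}{k_j}-\ell .
\]
Assign each type the first of his favorite offers if it gives him nonnegative utility, and the null contract otherwise. This is a mechanism. There are three cases.

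If $F$ takes offer $j<n$, he weakly prefers it to offer $j+1$, so
\[
k_{j+1}\E_F[v_{j+1}-v_j]\leq k_{j+1}(B_{j+1}-B_j)=\frac{\overline b}{k_j}=B_j+\ell .
\]
By \eqref{eq:ladder}, $f(F)\leq\E_F[h_{j+1}]\leq\E_F[\pi_j]+B_j+\ell=\Pi(F)+\ell$.

If $F$ takes offer $n$, then $\Pi(F)\geq B_n=\overline b-\ell\geq f(F)-\ell$.

If $F$ walks away, then $\E_F[v_1]<B_1=\underline b/n$, so $f(F)\leq\E_F[h_1]\leq n\E_F[v_1]<\underline b$. By hypothesis this requires $\underline b=0$, and then $\Pi(F)=0>f(F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly $V_n\leq V$. The contracts that a mechanism assigns to the types of a chain satisfy \eqref{eq:chain}, and the prior of the chain lies in $\mP$. Hence $V\leq V^n$.

Take the ladder of Lemma \ref{lem:minimax}. By \eqref{eq:score}, Lemma \ref{lem:fees} applies with $f=g$, $\underline b=0$ and $\overline b=\Wh$. It gives $V_n\geq V^n-\varepsilon-\Wh/n$.

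If $\mP=\Delta(\mF)$, Lemma \ref{lem:minimax} applied to degenerate priors gives $g\geq f:=\beta W+V^n-\varepsilon$. Apply Lemma \ref{lem:fees} with $\underline b=\min f$ and $\overline b=\max f$, whose difference is $\beta\Omega$. This gives $V_n\geq V^n-\varepsilon-\beta\Omega/n$. In both cases let $\varepsilon\to0$.

Averages, rebates and fees all preserve constant contracts, so the same proof gives the last statement.
\end{proof}

\section{The Proofs of Theorems \ref{thm:exact} and \ref{thm:cs}}

Both theorems concern the cloud model with $u(q)=q^\alpha$. We first construct a fee schedule for one-parameter menus. We then construct a prior that bounds the performance of every mechanism.

The functions in \eqref{eq:psi} satisfy
\begin{equation}\label{eq:identities}
1+\psi'=\eta(1-\sigma),\qquad\psi-a\psi'=\sigma^\eta,\qquad\psi(0)=\psi(1)=0 .
\end{equation}
For $\beta\in(\alpha^\eta,1]$ and $\overline D>0$, define
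\[
J(a):=\int_0^a\frac{db}{\beta-\psi(b)},\qquad R:=\beta\overline De^{-J(1)},\qquad B(a):=R\big(e^{J(a)}-1\big).
\]
When $\alpha=1/2$ we have $\sigma(a)=a$ and $\psi(a)=a-a^2$, so with $\overline D=\Omega$ this agrees with the notation of Theorem \ref{thm:exact}.

\begin{lemma}\label{lem:schedule}
For every $D\in[0,\overline D]$, the function $aD-B(a)$ has a unique maximizer $a\in[0,1]$, its maximum is nonnegative, and at the maximizer
\[
\psi(a)D+B(a)\geq\beta D-R .
\]
\end{lemma}

\begin{proof}
Differentiating and using \eqref{eq:identities},
\begin{equation}\label{eq:B}
B'=\frac{B+R}{\beta-\psi},\qquad\frac{B''}{B'}=\frac{\eta(1-\sigma)}{\beta-\psi}.
\end{equation}
Thus $B$ is increasing and strictly convex, with $B(0)=0$, $B'(0)=R/\beta$ and $B'(1)=\overline D$. If $D\geq R/\beta$, the maximizer solves $B'(a)=D$, and \eqref{eq:B} gives $\psi(a)D+B(a)=\beta D-R$. If $D<R/\beta$, the maximizer is $a=0$, and $0>\beta D-R$.
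\end{proof}

Let $Z$ equal $1-m$ with probability $m$ and $-m$ with probability $1-m$. For $r\in[0,1]$, let $F_r\in\mF$ be the distribution of $(m+rZ)\one$, and write $\omega(r):=W(F_r)$. As $r$ rises, demand spreads from its mean to the two extremes. Define
\[
r(a):=\big(B'(a)/\overline D\big)^{1/\eta}\in(0,1].
\]
Let $\nu$ be the distribution on $[0,1]$ with density $e^{-J}/(\beta-\psi)$ on $(0,1)$ and an atom of size $e^{-J(1)}$ at $1$. Thus $\nu((a,1])=e^{-J(a)}$ for $a<1$. Below we suppress the argument $a$ in $r$ and $\sigma$.

\begin{lemma}\label{lem:prior}
Every mechanism satisfies
\begin{equation}\label{eq:upper}
\int\Pi(F_r)\,d\nu\leq\int\omega(\sigma r)\,d\nu .
\end{equation}
Equality requires that, for $\nu$-almost every $a$ and both values of $Z$, the allocation of type $F_r$ at demand $(m+rZ)\one$ be efficient for the demand $(m+\sigma rZ)\one$. Moreover,
\begin{equation}\label{eq:integral}
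\overline D\int(\beta-\sigma^\eta)\,r^\eta\,d\nu=R .
\end{equation}
\end{lemma}

\begin{proof}
Let $U(r)\geq0$ be the utility of type $F_r$. Let $X_r$ be his allocation, a function of $Z$, and let $\chi(r):=\E[Z\,\one\cdot X_r]$. Type $F_{r'}$ can sign the contract of $F_r$ and make the same choice for each $Z$, so
\[
U(r')\geq U(r)+(r'-r)\chi(r).
\]
Hence $U$ is convex, $\chi$ is nondecreasing, and $U$ is an integral of $\chi$. By \eqref{eq:B}, $dr/da=r(1-\sigma)/(\beta-\psi)$. Changing the order of integration,
\[
\int U(r)\,d\nu\geq\int_0^1e^{-J}\chi(r)\frac{dr}{da}\,da=\int(1-\sigma)\,r\,\chi(r)\,d\nu,
\]
where the atom contributes nothing to the last integral because $\sigma(1)=1$. Profit is surplus less utility, so
\[
\int\Pi(F_r)\,d\nu\leq\int\E\big[(m+\sigma rZ)\,\one\cdot X_r-C(X_r)\big]\,d\nu\leq\int\omega(\sigma r)\,d\nu .
\]
This proves \eqref{eq:upper} and the condition for equality.

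For \eqref{eq:integral}, note that $\overline Dr^\eta=Re^J/(\beta-\psi)$. By \eqref{eq:identities}, the interval $(0,1)$ contributes
\[
R\int_0^1\frac{\beta-\psi+a\psi'}{(\beta-\psi)^2}\,da=R\Big[\frac{a}{\beta-\psi}\Big]_0^1=\frac R\beta .
\]
The atom contributes $(\beta-1)\overline De^{-J(1)}=(\beta-1)R/\beta$. The sum is $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
A change in $c$ only rescales allocations and payments, so let $c=1/2$. Then $C(x)=|x|^2/2$ on $\R^K_+$ and $s(\theta)=|\theta|^2/2$. Write $z:=\theta-m\one$ and $D(F):=\E_F|z|^2/2$. Since $\E_F[\one\cdot z]=0$, we have $W(F)=\Wl+D(F)$, and so $D(F)\in[0,\Omega]$.

Under $T_a$ the buyer's problem is strictly concave in $x$, and its solution is $x=m\one+az\geq0$. This also describes $T_0$. Substituting,
\begin{equation}\label{eq:LQ}
v(\theta)=m\,\one\cdot z+\frac a2|z|^2,\qquad\pi(\theta)=\Wl+\frac{a(1-a)}2|z|^2 .
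\end{equation}
Type $F$ therefore values $T_a$ at $aD(F)$, and it earns $\Wl+\psi(a)D(F)$ from him.

\medskip

\emph{Part (i).} Every type accepts $T_{1/2}$, and $\Pi-\beta W=(1-\beta)\Wl+(1/4-\beta)D\geq(1-\beta)\Wl$. No mechanism does better against the type whose demand is $m\one$ for sure.

\medskip

\emph{Part (ii).} Take $\overline D=\Omega$. By Lemma \ref{lem:schedule}, the stated menu has $\Pi\geq\Wl+\beta D-R$, so its guarantee is at least $(1-\beta)\Wl-R$. Conversely, $\omega(r)=\Wl+\Omega r^2$. By Lemma \ref{lem:prior}, every mechanism satisfies
\[
\int\big[\Pi(F_r)-\beta W(F_r)\big]\,d\nu\leq(1-\beta)\Wl-\Omega\int(\beta-\sigma^2)r^2\,d\nu=(1-\beta)\Wl-R .
\]
For $\beta=1$ we have $J(1)=\int_0^1(1-b+b^2)^{-1}db=2\pi/(3\sqrt3)$.

\medskip

\emph{Part (iii), sufficiency.} Let $\beta=1$ and $m=1/2$. Offer a single contract under which the buyer, after observing $\theta$, picks for each service a tariff and its fee from the one-service menu. Since $z_i^2/2\leq1/8=\Omega/K$, Lemma \ref{lem:schedule} applies to each service with $D=z_i^2/2$. By \eqref{eq:LQ}, the contract has $v\geq m\,\one\cdot z$ and $\pi\geq\Wl+|z|^2/2-R$. Every type accepts it, and its regret is at most $R$.

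\medskip

\emph{Part (iii), necessity.} Let $\beta=1$ and $m\neq1/2$, and suppose that a mechanism of finite size has regret $R$. By Lemma \ref{lem:one} we may take $K=1$. We find a type near some $F_r$ whose regret exceeds $R$.

Index the contracts of the mechanism, including the null contract, by $i$, and define
\[
w_i(z):=v_i(m+z)-mz,\qquad\xi_i(z):=x_i(m+z)-m,\qquad L_i(z):=w_i(z)+\tfrac12(z-\xi_i(z))^2 .
\]
Then $w_i$ is convex, and $\xi_i$ is a nondecreasing selection of its subgradients. If type $F$ signs contract $i$, his utility is $\E_F[w_i]$ and the regret is $\E_F[L_i]$.

The map $a\mapsto r(a)$ is a diffeomorphism from $(0,1)$ onto an interval $(r_0,1)$ with $r_0>0$. Let $a(r)$ be its inverse and $y(r):=ra(r)$. Then $y(r)\to0$ as $r\downarrow r_0$. From $dr/da=r(1-a)/(1-a+a^2)$ we get $y'=1/(1-a)$, and hence
\begin{equation}\label{eq:ode}
y+(r-y)(1-y')=0 .
\end{equation}
Let $S_i$ be the set of $r\in(r_0,1)$ such that $\xi_i(rZ)=y(r)Z$ for both values of $Z$. Almost every $r\in(r_0,1)$ has the following properties.
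\begin{enumerate}
\item[(a)] The regret at $F_r$ equals $R$, and $r\in S_i$ for the contract $i$ assigned to $F_r$.
\item[(b)] $U$ is differentiable at $r$, and every $\xi_i$ is differentiable at $z_+:=r(1-m)$ and at $z_-:=-rm$.
\item[(c)] $r$ is not an isolated point of any $S_i$.
\end{enumerate}
Property (a) holds because regret is at most $R$ at every type and at least $R$ on average under $\nu$, which also forces equality in \eqref{eq:upper}. Property (b) holds because convex and monotone functions are differentiable almost everywhere. Property (c) excludes only countably many points. Fix such an $r$ so close to $r_0$ that
\begin{equation}\label{eq:close}
ry<\tfrac12|1-2m|(r-y)^2 .
\end{equation}

For small $\varepsilon$ with the sign of $1-2m$, let $F^\varepsilon\in\mF$ put probability $(rm+\varepsilon)/(r+\varepsilon)$ on $z=z_+$ and the rest on $z=z_--\varepsilon$. Along some sequence $\varepsilon\to0$, these types are all assigned the same contract $i$. By continuity at $z_\pm$, we have $\E[w_i(rZ)]=U(r)$ and $\E[L_i(rZ)]\leq R$.

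Since $\E[w_i(r'Z)]\leq U(r')$ for all $r'$, with equality at $r$, properties (a) and (b) give $\E[Z\xi_i(rZ)]=U'(r)=y\,\E[Z^2]$. Expanding the square and using (a) again,
\[
\E[L_i(rZ)]=U(r)+\tfrac12(r-y)^2\E[Z^2]+\tfrac12\E\big[(\xi_i(rZ)-yZ)^2\big]=R+\tfrac12\E\big[(\xi_i(rZ)-yZ)^2\big].
\]
Hence $r\in S_i$ and $\E[L_i(rZ)]=R$. By (b) and (c), $\xi_i'(z_\pm)=y'(r)$, and then \eqref{eq:ode} gives $L_i'(z_\pm)=0$. Along the sequence, the regret at $F^\varepsilon$ is therefore
\[
R+\varepsilon\,\frac{1-m}{r}\big[L_i(z_+)-L_i(z_-)\big]+o(\varepsilon).
\]
The bracket equals $w_i(z_+)-w_i(z_-)+\tfrac12(1-2m)(r-y)^2$. On $[z_-,z_+]$, an interval of length $r$, the slope of $w_i$ lies between $-my$ and $(1-m)y$. So $|w_i(z_+)-w_i(z_-)|\leq ry$, and by \eqref{eq:close} the bracket has the sign of $1-2m$. The regret at $F^\varepsilon$ exceeds $R$ for small $\varepsilon$ in the sequence, a contradiction.
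\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cs}]
\emph{Part (i).} Take $\beta=1$ and $\overline D=\Wh$, so that $R=\rho\Wh$. For $a\in(0,1]$, offer the commitment $B(a)$ with zero allowance and the unit price $c/\sigma(a)$. Let $a=0$ stand for the null contract.

At this price the buyer's surplus from usage is $\sigma(a)^{\eta-1}s(\theta)=as(\theta)$. His expenditure on usage is $\alpha/(1-\alpha)=\eta-1$ times this surplus, and a fraction $1-\sigma(a)$ of it is profit. Type $F$ thus obtains $aW(F)-B(a)$, and the seller earns $\psi(a)W(F)+B(a)$. By Lemma \ref{lem:schedule}, the regret is at most $\rho\Wh$.

For the lower bound, $s_1(\theta)$ is proportional to $\theta^\eta$, so
\[
\frac{\omega(r)}{\Wh}=\big(r+m(1-r)\big)^\eta+(1-m)m^{\eta-1}(1-r)^\eta\in\big[r^\eta,\;r^\eta+\eta m+m^{\eta-1}\big].
\]
By Lemma \ref{lem:prior}, the regret of any mechanism is at least
\[
\int\big[\omega(r)-\omega(\sigma r)\big]\,d\nu\geq\Wh\int(1-\sigma^\eta)r^\eta\,d\nu-(\eta m+m^{\eta-1})\Wh=(\rho-\eta m-m^{\eta-1})\Wh .
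\]

\medskip

\emph{Part (ii).} Again let $c=1/2$. The claimed bound is at most $\Omega$, so it suffices to consider a menu of committed spend contracts with regret $\tilde R\leq\Omega$. Take two types who are sure of their demand. The first has demand $m\one$, of norm $N_1:=m\sqrt K$. The second has a demand with $\lambda$ ones and $K-\lambda$ zeros, of norm $N_2:=\sqrt{mK}$. Note that $2\Omega=N_2^2-N_1^2$.

Let $x$ be the allocation of the first type. The regret at this type is at least the lost surplus $|x-m\one|^2/2$, so $|x|\geq N_1-\sqrt{2\Omega}$. Total usage is $|x|^2$. The second type can therefore sign the same contract and, for the same payment, take the allocation of norm $|x|$ that is parallel to his own demand. His utility is then at least $(N_2-N_1)|x|$. Regret is at least the buyer's utility, so
\[
\tilde R\geq(N_2-N_1)\big(N_1-\sqrt{2\Omega}\big)=2\Omega\,\frac{N_1-\sqrt{2\Omega}}{N_1+N_2}=2\Omega\,\frac{\sqrt m-\sqrt{1-m}}{1+\sqrt m}.\qedhere
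\]
\end{proof}

\section{The Proof of Theorem \ref{thm:sharp}}

We construct types whose demand has rare spikes of very uneven height. Usage charges extract little from such spikes, so the seller must rely on fees. Her problem then resembles the sale of one good through $n$ lotteries. The first lemma bounds regret in that simpler problem.

\begin{lemma}\label{lem:lotteries}
Let $y:[0,1]\to[0,1]$ take at most $n$ positive values, and let $\tilde U:[0,1]\to\R_+$ satisfy $\tilde U(r')\geq\tilde U(r)+(r'-r)y(r)$ whenever $r'>r$. Then
\[
\sup_r\big\{\tilde U(r)+r(1-y(r))\big\}\geq(1+1/n)^{-n}.
\]
\end{lemma}

\begin{proof}
Let $S$ be any number above the supremum, and let $P(r):=ry(r)-\tilde U(r)$. Then
\[
r<S+P(r),\qquad P(r)\leq ry(r),\qquad P(r')-P(r)\leq r'\big(y(r')-y(r)\big)\text{ for }r'>r .
\]
Set $r_1:=S>0$ and $y_0:=0$. As long as $r_i\leq1$, set $y_i:=y(r_i)$ and $r_{i+1}:=S+P(r_i)$. The three inequalities give
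\[
0<r_{i+1}-r_i\leq r_i(y_i-y_{i-1}).
\]
So the $y_i$ increase strictly, and the process ends with $r_{k+1}>1$ for some $k\leq n$. By the inequality of arithmetic and geometric means,
\[
1<S\prod_{i=1}^k(1+y_i-y_{i-1})\leq S(1+1/n)^n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:one} we may take $K=1$. Let $c=\alpha$, so that $C(x)=\alpha x^{1/\alpha}$, $s(\theta)=\theta^\eta/\eta\leq\theta$ and $\Wh\leq m$.

Fix $\varepsilon\in(0,1)$ and let $\underline\theta:=e^{-1/\varepsilon}$. Let $G$ be the measure with density $\varepsilon/\theta^2$ on $[\underline\theta,1]$, and let $A$ be its total mass. Then $\int\theta\,dG=1$ and $\int\theta^2dG\leq\varepsilon$. Choose $\alpha$ so small that $\int s\,dG\geq1-\varepsilon$. Then choose $m\leq\min\{\underline\theta,1/(2A)\}$ so small that
\begin{equation}\label{eq:small}
C(x)\leq m(2+x)\quad\text{implies}\quad x\leq\varepsilon .
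\end{equation}
For $r\in[0,1]$, let $H_r\in\mF$ consist of the measure $rmG$ and an atom of size $1-rmA\geq1/2$ at
\[
\theta_r:=\frac{m(1-r)}{1-rmA}\leq m .
\]

Consider a mechanism of size at most $n$ with regret $\gamma m$. We show that $\gamma\geq(1+1/n)^{-n}-3\varepsilon$, and may assume $\gamma\leq1$. Let $x_r$ and $v_r$ describe the contract of $H_r$. Since $x_r\geq0$, the function $v_r$ is nondecreasing. Define
\[
U(r):=\frac1m\E_{H_r}[v_r]\geq0,\qquad Y(r):=\int\big(v_r(\theta)-v_r(\underline\theta)\big)\,dG\geq0 .
\]
The number $Y(r)$ depends only on the contract, so $Y$ takes at most $n$ positive values. Regret is utility plus lost surplus, so
\begin{equation}\label{eq:regret}
mU(r)+\E_{H_r}\big[s(\theta)-\theta x_r(\theta)+C(x_r(\theta))\big]\leq\gamma m,
\end{equation}
and the expression inside the expectation is nonnegative.

\medskip

We first bound the buyer's rent from below. Keeping only the atom in \eqref{eq:regret} gives $C(x_r(\theta_r))\leq m(2+x_r(\theta_r))$, so $x_r(\theta_r)\leq\varepsilon$ by \eqref{eq:small}. For $r'>r$ and any continuous function $\phi$,
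\[
\E_{H_{r'}}[\phi]-\E_{H_r}[\phi]=(r'-r)m\int\big(\phi-\phi(\theta_r)\big)\,dG-(1-r'mA)\big(\phi(\theta_r)-\phi(\theta_{r'})\big).
\]
Taking $\phi(\theta)=\theta$ shows that $0\leq(1-r'mA)(\theta_r-\theta_{r'})\leq(r'-r)m$. Now take $\phi=v_r$, and use $v_r(\theta_r)\leq v_r(\underline\theta)$ and $v_r(\theta_r)-v_r(\theta_{r'})\leq\varepsilon(\theta_r-\theta_{r'})$. Incentive compatibility gives
\begin{equation}\label{eq:rent}
U(r')\geq U(r)+(r'-r)\big(Y(r)-\varepsilon\big).
\end{equation}

\medskip

We next bound the surplus created during spikes. We have $G([\theta,1])=(\theta-\theta^2)\,\varepsilon/\theta^2$ on $[\underline\theta,1]$, so integration by parts gives $Y(r)=\int(\theta-\theta^2)x_r\,dG$. Therefore
\[
\int\big(\theta x_r-C(x_r)\big)\,dG=Y(r)+\int\big(\theta^2x_r-C(x_r)\big)\,dG\leq Y(r)+\int s(\theta^2)\,dG\leq Y(r)+\varepsilon .
\]
By \eqref{eq:regret}, $U(r)+r(1-Y(r)-2\varepsilon)\leq\gamma$, and also $U(r)\leq\gamma$.

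Let $y:=\min\{Y,1\}$ and $\tilde U(r):=U(r)+\varepsilon r$. By \eqref{eq:rent}, these satisfy the hypotheses of Lemma \ref{lem:lotteries}, and we have just shown that $\tilde U(r)+r(1-y(r))\leq\gamma+3\varepsilon$. Hence $\gamma\geq(1+1/n)^{-n}-3\varepsilon$.

\medskip

Finally, $\log(1+1/n)<\frac12\big(\frac1n+\frac1{n+1}\big)$ implies
\[
(1+1/n)^{-n}>\frac1e+\frac1{2e(n+1)} .
\]
For small $\varepsilon$, every mechanism of size at most $n$ therefore has regret at least $\Wh/e+\Wh/(2e(n+1))$. By Theorem \ref{thm:cs}(i), the minimax regret is at most $\rho\Wh\leq\Wh/e$.
\end{proof}

\section{Conclusion}

A robust seller may need to screen buyers on their demand distributions, but she needs to ask them very little. When her set of priors is closed, convex and closed under pooling, the cost of offering only $n$ contracts is at most $1/n$ times the largest expected gains from trade, and no better order is possible. In the cloud model with square-root utility, an optimal menu sells flexibility around a fixed baseline. With power utility, discounts in return for commitments are asymptotically optimal for regret as mean demand becomes small relative to its peak.

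Three questions remain open. We have no closed form for the minimax regret under general utility, although Theorem \ref{thm:main} characterizes it as a limit of chain problems. We have not found the best constant in the $1/n$ bound. And our proof uses the fact that the buyer's choice under a contract does not depend on his type, which fails when he learns and consumes over several periods.

\end{document}
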